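# The Price of Fast Minimum Disagreement Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Disagreement problem for axis-parallel boxes in $\mathbb R^d$ can be solved in nearly linear time if the hypothesis may come from a larger class. The hierarchical algorithms of Darnstädt, Ries and Simon pay for this speed with a class of VC-dimension $O(\log^{d-1}n)$. We ask how much of this price is necessary. We determine it up to a constant factor for linear programs and for max-plus dynamic programs, which include the hierarchical algorithms.

For programs of size $nb$ with $\log^{d+1}n\le b\le n$, the smallest possible VC-dimension is $\Theta((\log n/\log b)^{d-2})$. For max-plus algorithms that react to a modified weight within $b$ steps, it is $\Theta((\log n/\log b)^{d-1})$. The lower bounds are unconditional and hold for hypotheses of arbitrary shape. In particular, from dimension three on, no class of finite VC-dimension admits programs of size $n^{1+o(1)}$.

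## 1. Introduction

Let $p_1,\dots,p_n$ be points with real weights $w_1,\dots,w_n$. For a set $C$ and a class $\mathcal C$ of sets, we write
$$W(C)=\sum_{i:\,p_i\in C}w_i\qquad\text{and}\qquad \operatorname{opt}_{\mathcal C}(w)=\max_{C\in\mathcal C}W(C).$$
The problem $\mathrm{MinDis}(\mathcal C,\mathcal H)$ asks for a hypothesis $H\in\mathcal H$ with $W(H)\ge \operatorname{opt}_{\mathcal C}(w)$. A solution yields an agnostic learner for $\mathcal C$ [2], with a sample size bound proportional to the VC-dimension of $\mathcal H$.

For boxes in $\mathbb R^d$, the proper problem ($\mathcal H=\mathcal C$) can be solved in time $O(n^d)$ [3, 4]. Darnstädt, Ries and Simon [1] reach time $O(n\log^{d-1}n)$ by giving up properness. They add one dimension at a time, and each step multiplies the VC-dimension of $\mathcal H$ by $O(\log n)$. The steps can be iterated because the algorithms are *flexible*, meaning that they cheaply absorb the change of a single weight. This raises the question of whether the logarithmic factors belong to the method or to the problem. Could a better choice of $\mathcal H$ give the same speed with a constant VC-dimension?

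Earlier lower bounds do not answer this question. Those of Backurs, Dikkala and Tzamos [5] concern the exact proper problem, and they rest on the APSP and weighted clique hypotheses, which have since been refuted [6]. The hardness results for improper learning in [7, 8] are conditional and let the dimension grow. Trade-offs between the cost of a convex relaxation and its statistical quality were studied in [9] for particular relaxations. Unconditional bounds are known for dynamic programs [10] and linear programs [11, 12] on other optimization problems, but they do not address VC-dimension.

The closest result in form is Chazelle's bound $\Omega((\log n/\log 2b)^{d-1})$ on the number of stored semigroup sums needed for a dominance query when $nb$ sums are stored [13]. It does not bound the complexity of hypotheses: in the plane, two rectangles suffice for a program of nearly linear size.

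Let $d\ge2$ be fixed, let $\log^{d+1}n\le b\le n$, and let $k=\log n/\log b$. Our results are as follows.

- Linear programs of size $nb$ can solve the problem for boxes with a class of VC-dimension $\Theta(k^{d-2})$, and with no class of smaller order. The same holds for max-plus circuits, even if the class may be chosen after seeing the sample points.
- For flexible max-plus algorithms with update time $b$, the optimal VC-dimension is $\Theta(k^{d-1})$. Among such algorithms with polylogarithmic update time, the construction of [1] is therefore optimal up to a factor $\log\log n$ per dimension.
- The best approximation ratio of a linear program of size $nb$ for the maximum-weight box is $\Theta(k^{d-2})$.

The new content lies in the lower bounds. The matching upper bounds combine [1] with standard range searching techniques.

Section 2 fixes the models. Section 3 constructs the hard samples and shows that a class of small VC-dimension cannot collect much weight on them. Section 4, the core of the paper, shows that a small program must nevertheless report a large weight. Section 5 gives the upper bounds, and Section 6 combines the two sides.

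## 2. Definitions, Models and Facts

Logarithms are binary, and hidden constants depend on $d$ only.

### 2.1. Concept Classes

Let $\mathcal B_d$ be the class of products of $d$ bounded intervals, including the empty set. Let $\mathcal O_d$ be the class of orthants $O_x=\{p\in\mathbb R^d:p\le x\}$. The *traces* of a class on a set $P$ are the intersections of its members with $P$. On a finite set, every trace of an orthant is the trace of a box, so it suffices to prove lower bounds for $\mathcal O_d$. By Sauer's lemma [14], a class of VC-dimension at most $D$ has at most $(|P|+1)^D$ traces on $P$.

As in [1], $\mathcal H'[r]$ denotes the class of sets $\bigcup_{j=1}^{r'}I_j\times H_j$ with $0\le r'\le r$, where the $H_j$ belong to $\mathcal H$ and the consecutive intervals $I_j$ partition a bounded interval. Thus $\mathcal B_{d+1}=\mathcal B_d'[1]$. If $\emptyset\in\mathcal H$, then [1, Theorem 18] gives
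$$\operatorname{VCD}(\mathcal H'[r])\le r(\operatorname{VCD}(\mathcal H)+1)+1.\tag{1}$$

### 2.2. Max-Plus Circuits

**Definition 1.** A *circuit* for a sequence $P$ of points has input nodes, each holding a weight or $0$, and binary gates $\max$ and $+$. Its *size* is the number of gates. It *solves* $\mathrm{MinDis}(\mathcal C,\mathcal H)$ on $P$ if its output $\Phi$ satisfies
$$\operatorname{opt}_{\mathcal C}(w)\le\Phi(w)\le\operatorname{opt}_{\mathcal H}(w)\qquad\text{for all }w.\tag{2}$$

A flexible algorithm is *pure with bounds* $T_1,T_2$ if the following holds for every $P$ with at most $n$ points and every sequence of $m$ positions to be updated. There is a circuit of size at most $T_1+mT_2$ in the initial and the new weights that contains, for each of the $m+1$ moments, a node satisfying (2) for the current weights.

The circuit may depend on $P$ in any way. The algorithms for boxes in [1] are pure. Their recurrences minimize errors, and they become max-plus recurrences when each error is subtracted from the total positive weight of its subsample.

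A circuit has *update cost* $t$ if at most $t$ gates depend on any one weight. Gates that depend on no weight can be replaced by $0$. Such a circuit therefore gives a pure flexible algorithm with $T_1=nt$ and $T_2=t$.

### 2.3. Linear Programs

We adapt the model of [12] to a pair of classes.

**Definition 2.** A *linear program* of *size* $R$ and *loss* $\rho\ge1$ for $\mathrm{MinDis}(\mathcal C,\mathcal H)$ on $P$ consists of:

- a polyhedron $Y$ of any dimension, given by linear equations and $R$ inequalities;
- a point $y_C\in Y$ for every trace $C$ of $\mathcal C$;
- for every $w$, an affine function $\ell_w$ with $\ell_w(y_C)=W(C)$ for all $C$ and $\sup_Y\ell_w\le\rho\operatorname{opt}_{\mathcal H}(w)$.

Loss $1$ covers exact optimization over a class $\mathcal H\supseteq\mathcal C$. It also covers every relaxation whose solutions can be rounded to members of $\mathcal H$ without losing weight. The next lemma is known [15, 16], and we include its short proof.

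**Lemma 3.** *A circuit of size $g$ that solves $\mathrm{MinDis}(\mathcal C,\mathcal H)$ on $P$ yields a linear program of size at most $2g$ and loss $1$.*

*Proof.* Delete the nodes that do not lead to the output. Give every node and every wire a variable $y$. Require $y_v=1$ at the output, and let $y_v$ equal the sum over the outgoing wires at every other node. Both wires entering a $+$ gate $v$ carry $y_v$. The wires entering a $\max$ gate $v$ carry nonnegative amounts with sum $y_v$. This uses at most $2g$ inequalities and makes all variables nonnegative.

Let $\ell_w(y)$ be the sum of $y_v\operatorname{val}(v)$ over the input nodes. Consider the sum of $y_e\operatorname{val}(\text{tail of }e)$ over all wires. Grouping it once by tails and once by heads shows $\ell_w(y)\le\Phi(w)$. Equality holds if every $\max$ gate uses only a predecessor of largest value.

Write $\ell_w(y)=w\cdot z(y)$ with $z$ linear. The polytope $z(Y)$ has support function $\Phi\ge\operatorname{opt}_{\mathcal C}$. It therefore contains the characteristic vector of every trace $C$, and we let $y_C$ be a preimage. □

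## 3. From Arbitrary to Simple Hypothesis Classes

Fix integers $d\ge3$ and $L,D\ge1$. A *shape* is a vector $s$ of $d$ nonnegative integers with sum $L$. The number of shapes is $K=\binom{L+d-1}{d-1}$. Fix an integer $\beta$ and define $B,M$ such that
$$\beta\ge\max\{32,\,K(2D)^d\},\qquad B=\beta^{13},\qquad M=B^L.\tag{3}$$
Note that $K\ge3$ and $LD<KD\le\beta/8$.

Give $G=\{0,\dots,M-1\}^d$ the uniform probability measure, and write $\langle\cdot\rangle$ for averages over $G$. Cutting axis $i$ into $B^{s_i}$ equal intervals, for every $i$, partitions $G$ into $M$ *cells of shape* $s$. Such families of equal-volume cells go back to Roth [17]. Every point of $G$ lies in exactly $K$ cells. The coordinatewise maximum of two distinct shapes has sum at least $L+1$. Hence
$$\text{two distinct cells intersect in measure at most }1/(BM).\tag{4}$$

The *corners* of a cell $c=\prod_i[a_i,b_i)$ are the points of $\prod_i\{a_i,b_i\}$. Let $P\subseteq\{0,\dots,M\}^d$ be the set of all corners of all cells. Then $|P|\le2^dKM\le\beta M$, and so
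$$\text{a class of VC-dimension at most }D\text{ has at most }\beta^{15LD}\text{ traces on }P.\tag{5}$$

Give a corner $p$ of $c$ the sign $(-1)^{|\{i:\,p_i=b_i\}|}$. Let $\Delta_c(H)$ be the sum of the signs of the corners of $c$ that lie in $H$. Then $|\Delta_c(H)|\le2^{d-1}$, and for $x\in G$,
$$\Delta_c(O_x)=\prod_i\big(\mathbf 1[a_i\le x_i]-\mathbf 1[b_i\le x_i]\big)=\mathbf 1[x\in c].$$

We now *select* every cell independently with probability $\alpha=\beta^{-2}$, and let $\xi_c$ indicate whether $c$ is selected. Each selected cell adds its signs to the weights of its corners. The resulting random weights on $P$ satisfy
$$W(H)=\sum_c\xi_c\Delta_c(H),\qquad f(x):=W(O_x)=\sum_{c\ni x}\xi_c.\tag{6}$$

An arbitrary hypothesis might separate the positive from the negative corners of very many cells. We prevent this by moving the points. For $H\subseteq\{0,\dots,M\}^d$, call $j\in\{0,\dots,M-1\}$ a *change along axis* $i$ if the slices of $H$ at $p_i=j$ and $p_i=j+1$ differ. Call $H$ *simple* if it has at most $2D$ changes along each axis.

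The next lemma is a grid version of a standard fact from model theory, namely that families of finite VC-dimension have bounded alternation on indiscernible sequences [18].

**Lemma 4.** *Let $\mathcal H$ be a class over $\mathbb R^d$ of VC-dimension at most $D$. There are sets $X_1,\dots,X_d\subset\mathbb N$ of size $M+1$ such that every trace of $\mathcal H$ on $\prod_iX_i$ is simple. Here each $X_i$ is identified with $\{0,\dots,M\}$ in increasing order.*

*Proof.* Let $m=D+1$. Split a $dm$-element subset of $\mathbb N$ into consecutive blocks $Y_1,\dots,Y_d$ of size $m$. Color it by the family of traces of $\mathcal H$ on $\prod_iY_i$, read as a family of subsets of $\{1,\dots,m\}^d$. There are finitely many colors, so Ramsey's theorem gives a homogeneous set of size $d(M+1)$. Split this set into consecutive blocks $X_1,\dots,X_d$ of equal size. All subgrids of $\prod_iX_i$ with $m$ values per axis then carry the same family of traces.

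Suppose that a trace $H$ has $2D+1$ changes along some axis, say the first. Taking every second one gives changes $j_1<\dots<j_m$ for which the pairs $\{j_l,j_l+1\}$ are disjoint. Choose $u_l$ such that $H$ contains exactly one of $(j_l,u_l)$ and $(j_l+1,u_l)$. Choose $m$-element sets $Y_2,\dots,Y_d$ whose product $Z$ contains all $u_l$.

For any labels $\sigma_1,\dots,\sigma_m$, pick $j_l'\in\{j_l,j_l+1\}$ such that $H$ gives $(j_l',u_l)$ the label $\sigma_l$. The grids $\{j_1',\dots,j_m'\}\times Z$ and $\{j_1,\dots,j_m\}\times Z$ carry the same traces. Hence some member of $\mathcal H$ gives each $(j_l,u_l)$ the label $\sigma_l$. These $D+1$ points are therefore shattered, a contradiction. □

**Lemma 5.** *Let $\mathcal H$ be a class of simple sets of VC-dimension at most $D$. With probability at least $1-1/\beta$, we have $\operatorname{opt}_{\mathcal H}(w)\le2^{d+3}LD$.*

*Proof.* Fix $H\in\mathcal H$. If some side $[a_i,b_i)$ of $c$ contains no change of $H$ along axis $i$, then the terms of $\Delta_c(H)$ cancel in pairs. So a cell with $\Delta_c(H)\ne0$ contains a point all of whose coordinates are changes. There are at most $(2D)^d$ such points, and hence at most $K(2D)^d\le\beta$ such cells.

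The probability that at least $j$ of these cells are selected is at most $(\alpha\beta)^j=\beta^{-j}$. Take $j=15LD+1$ and apply a union bound over the traces on $P$, using (5). Except with probability $1/\beta$, every $H$ satisfies $W(H)\le15LD\cdot2^{d-1}$. □

## 4. From Small Programs to Large VC-Dimension

### 4.1. Linear Programs

If all $K$ cells containing some point $x$ were selected, then $O_x$ would have weight $K$. We show that a small linear program cannot exclude a constant fraction of this weight. The witness is the signed density
$$\mu(x)=1+\frac12\sum_{c\ni x}\Big(\frac{\xi_c}{\alpha}-1\Big)=1+\frac12\Big(\frac{f(x)}{\alpha}-K\Big).$$
It is a damped linear truncation of the likelihood ratio $\prod_{c\ni x}\xi_c/\alpha$ of the planted situation. Testing slack functions against a signed density follows [12], and truncating a likelihood ratio follows [19].

The density $\mu$ is negative at most points. Even so, a nonnegative function that is fixed in advance can hardly detect this.

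**Lemma 6.** *For every fixed $q:G\to[0,1]$, with probability at least $1-e^{-\beta^2/2}$,*
$$\langle\mu q\rangle\ge-\frac1{4\beta M}.$$

*Proof.* Let $m=\langle q\rangle$, which we may assume to be positive, and let $q_c=\langle q\mathbf 1_c\rangle$. Then $\sum_cq_c=Km$ and
$$\langle\mu q\rangle=m+\frac12\sum_c\Big(\frac{\xi_c}\alpha-1\Big)q_c.\tag{7}$$
Call $c$ *heavy* if $q_c>\beta^{-5}m$, and *light* otherwise. There are at most $K\beta^5\le\beta^6$ heavy cells.

Let $\nu(x)$ count the heavy cells containing $x$. Since $\nu\le1+\binom\nu2$ and $q\le1$, property (4) gives
$$\sum_{c\text{ heavy}}q_c=\langle q\nu\rangle\le m+\frac{\beta^{12}}2\cdot\frac1{BM}=m+\frac1{2\beta M}.$$
Thus the heavy cells always contribute at least $-m-1/(2\beta M)$ to the sum in (7).

For the light cells, let $Z_c=\xi_cq_c/\alpha$. These variables are independent and nonnegative, and
$$V:=\sum_{c\text{ light}}\mathbb E Z_c^2\le\beta^2\cdot\beta^{-5}m\cdot Km\le m^2/\beta^2.$$
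A sum of independent nonnegative variables falls below its mean by $t$ or more with probability at most $e^{-t^2/(2V)}$, where $V$ is the sum of their second moments [20]. Taking $t=m$, the light cells contribute at least $-m$ except with probability $e^{-\beta^2/2}$. Inserting both contributions into (7) proves the claim. □

**Lemma 7.** *Let $\mathcal H$ be a class of simple sets of VC-dimension at most $D$. If $\mathrm{MinDis}(\mathcal O_d,\mathcal H)$ has a linear program on $P$ of size $R<\beta M$ and loss $\rho$, then $\rho D\ge K/(2^{d+6}L)$.*

*Proof.* For $x\in G$, let $q_i(x)$ be the slack of the $i$-th inequality at the point $y_{O_x\cap P}$. Discard those $q_i$ that vanish identically, scale the others to have maximum $1$, and add $q_0=1$. This gives at most $\beta M$ functions $G\to[0,1]$, none of which depends on the weights.

We claim that some selection of cells satisfies the following three conditions.

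1. $\operatorname{opt}_{\mathcal H}(w)\le2^{d+3}LD$.
2. $\langle\mu q_i\rangle\ge-1/(4\beta M)$ for all $i$.
3. $|\langle f\rangle/\alpha-K|\le1$.

The first fails with probability at most $1/\beta$ by Lemma 5. The second fails with probability at most $\beta^{14L}e^{-\beta^2/2}\le e^{-\beta^2/4}$ by Lemma 6, since $L\le\beta/8$ and $\beta\ge32$. The variable $\langle f\rangle/\alpha=\sum_c\xi_c/(\alpha M)$ has mean $K$ and variance at most $K/(\alpha M)\le\beta^{-10}$. By Chebyshev's inequality, the third fails with probability at most $\beta^{-10}$. This proves the claim, and we fix such a selection.

Let $\theta=2^{d+3}\rho LD$. By the first condition, $\ell_w\le\theta$ holds on $Y$. As in [11], linear programming duality gives coefficients $\lambda_i\ge0$ with
$$\theta-f(x)=\sum_i\lambda_iq_i(x)\qquad\text{for all }x\in G.$$
Since $f\ge0$, evaluating at a point where $q_i=1$ shows $\lambda_i\le\theta$. Multiply the identity by $\mu$ and average. The second condition gives
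$$\theta\langle\mu\rangle-\langle\mu f\rangle\ge-\theta/4.\tag{8}$$

The third condition gives $\langle\mu\rangle\le3/2$. Since $f$ takes nonnegative integer values, we have $f^2\ge f$, and therefore
$$\langle\mu f\rangle\ge\frac{\langle f^2\rangle}{2\alpha}-\frac K2\langle f\rangle\ge\frac{\langle f\rangle}{2\alpha}(1-\alpha K)\ge\frac{K-1}2\Big(1-\frac1\beta\Big)\ge\frac K4.$$
Now (8) yields $\theta\ge K/7$, which implies the assertion. □

The quotient $K/L=\Theta(L^{d-2})$ is the source of the exponent $d-2$. For $b\ge1$, let
$$\Lambda=\Lambda(n,b)=\frac{\log n}{\log(b\log n)}.$$
We can now state the main lower bound.

**Theorem 8.** *Let $d\ge3$, let $n$ be sufficiently large, and let $b\ge1$. Let $\mathcal H$ be any class over $\mathbb R^d$ of VC-dimension at most $D$, where $D\ge1$. Suppose that $\mathrm{MinDis}(\mathcal O_d,\mathcal H)$ has a linear program of size at most $nb$ and loss $\rho$ on every set of at most $n$ points. Then $\rho D=\Omega(\Lambda^{d-2})$.*

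*Proof.* We may assume that $D$ is an integer with $D\le\log^{d-2}n$. Let
$$\beta_0=\lceil b\log^{d^2}n\rceil,\qquad L=\Big\lfloor\frac{\log n}{14\log\beta_0}\Big\rfloor.$$
If $L=0$, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise $L=\Omega(\Lambda)$. Since $K\le\log^{d-1}n$, for large $n$ we have
$$\beta_0\ge\max\{32,\ K(2D)^d,\ 13L,\ 2^{d+2}Kb\}.$$

Let $\beta$ be the largest integer with $2^dK\beta^{13L}\le n$. From $2^dK\beta_0^{13L}\le\beta_0^{14L}\le n$ we get $\beta\ge\beta_0$. Hence (3) holds and $|P|\le n$. By the maximality of $\beta$,
$$n<2^dKM(1+1/\beta)^{13L}\le3\cdot2^dKM,$$
so that $nb<\beta M$.

Place $P$ in the grid given by Lemma 4. This preserves the traces of orthants and makes the traces of $\mathcal H$ simple. Lemma 7 gives $\rho D=\Omega(K/L)=\Omega(\Lambda^{d-2})$. □

### 4.2. Flexible Algorithms

A flexible algorithm can sweep over one more coordinate, so it must pay for one more dimension.

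**Corollary 9.** *Let $d\ge2$, let $n$ be sufficiently large, and let $b,D\ge1$. Suppose that $\operatorname{VCD}(\mathcal H)\le D$ and that $\mathrm{MinDis}(\mathcal O_d,\mathcal H)$ has a pure flexible algorithm with $T_1\le nb$ and $T_2\le b$. Then $D=\Omega(\Lambda^{d-1})$.*

*Proof.* Let $\mathcal H^+=\{(-\infty,z]\times H:z\in\mathbb R,\ H\in\mathcal H\}$. In a set shattered by $\mathcal H^+$, fix the label $1$ at a point with largest first coordinate. The projections of the remaining points must then be distinct and shattered by $\mathcal H$. Hence $\operatorname{VCD}(\mathcal H^+)\le D+1$.

Given at most $n$ points in $\mathbb R^{d+1}$, run the flexible algorithm on their projections, starting with all weights zero. Enter the true weights in increasing order of the first coordinate. Record the reported value at the start and after each distinct first coordinate has been completed. The maximum of the recorded values solves $\mathrm{MinDis}(\mathcal O_{d+1},\mathcal H^+)$ with at most $3nb$ gates. Now apply Lemma 3 and Theorem 8 in dimension $d+1$. □

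### 4.3. Classes that Depend on the Sample

In Theorem 8, the placement of the points depends on $\mathcal H$, and their coordinates may be very large. For circuits, a different argument removes both features. It shows that a small circuit cannot produce all orthants without also producing many hybrids of them.

**Theorem 10.** *Let $d\ge3$, let $n$ be sufficiently large, and let $b\ge1$. There is an explicit set $P\subseteq\{0,\dots,n\}^d$ of at most $n$ points with the following property. If $\operatorname{VCD}(\mathcal H)\le D$ with $D\ge1$, and a circuit of size at most $nb$ solves $\mathrm{MinDis}(\mathcal O_d,\mathcal H)$ on $P$, then $D=\Omega(\Lambda^{d-2})$.*

*Proof.* As in the proof of Theorem 8, assume $D\le\log^{d-2}n$ and $L\ge1$, and choose $L$ and $\beta$ in the same way. They depend on $d,n,b$ only. We use the set $P$ of Section 3 without moving it. The circuit has $g<\beta M$ gates, and we may assume that every node leads to the output.

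**Step 1: Derivations.** Let $F(v)$ be the set of vectors produced at node $v$. An input produces a unit vector or $0$, a $\max$ gate takes the union, and a $+$ gate takes all pairwise sums. The value of $v$ is the maximum of $w\cdot z$ over $z\in F(v)$.

By (2), the convex hull of $F(\mathrm{out})$ lies between the convex hulls of the traces of $\mathcal O_d$ and of $\mathcal H$. The only integer points of a 0/1-polytope are its vertices. Hence $F(\mathrm{out})$ consists of traces of $\mathcal H$ and contains all traces of orthants. Every $F(v)$ is then a family of sets, and every sum is a disjoint union.

For each $x\in G$, fix a derivation tree of $O_x\cap P$, obtained by unfolding the circuit and keeping one predecessor at each $\max$ gate. Call tree nodes *independent* if none is an ancestor of another. At independent nodes $v$, we may substitute arbitrary members of the families $F(v)$. The resulting unions are always disjoint, so distinct choices give distinct sets.

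Call $v$ *free* if $|F(v)|\ge2$. The root is free. Substitution at $r$ independent free nodes shatters $r$ points, so $r\le D$.

**Step 2: One node for each shape.** Let $c_s(x)$ be the cell of shape $s$ that contains $x$, and let $p_s(x)\in O_x$ be its lowest corner. This corner occurs at a leaf of the derivation tree. Let $u_s$ be the lowest free ancestor of that leaf, and let $e_s$ be the wire through which the leaf feeds into $u_s$.

The tail of $e_s$ produces a single set $U$, and $p_s(x)\in U\subseteq O_x$. The coordinatewise maximum of $U$ therefore lies in $c_s(x)$. Thus *the pair $(e_s,s)$ determines $c_s(x)$*.

If $u_s=u_{s'}$ with $s\ne s'$, then one gate, two shapes and two bits determine two distinct cells containing $x$. By (4), such points $x$ have measure at most $4gK^2/(BM)\le4\beta^{-10}$. We discard them. For every remaining $x$, the $K$ nodes $u_s$ form a forest under the ancestor relation. By Step 1, it has at most $D$ leaves.

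**Step 3: Each inner node multiplies the number of sets.** Let $N_s(x)\ge1$ count the sets $S\in F(u_s)$ with $p_s(x)\in S\subseteq O_x$. Let $\Pi_s(x)$ be the product of $N_{s'}(x)$ over the children $s'$ of $s$ in the forest. Substituting the counted sets at these children gives a family $E_s(x)\subseteq F(u_s)$ of size $\Pi_s(x)$. Its members lie in $O_x$, and they contain $p_s(x)$ and $p_{s'}(x)$ for every child $s'$.

Call $(x,s)$ *bad* if $s$ has a child and $N_s(x)<\beta\,\Pi_s(x)$. Group the bad pairs according to $s$, the wire $e_s$, one chosen child $s'$, and $\lfloor\log\Pi_s(x)\rfloor$. By (5), the last quantity takes at most $\beta^2$ values. So there are at most $2gK^2\beta^2\le2\beta^5M$ groups.

The points of one group lie in a single cell $c$ of shape $s$. Choose an axis $i$ with $s_i'>s_i$, and cut $c$ into $B$ equal layers along this axis. Suppose that a line parallel to axis $i$ contains points $x_1<\dots<x_{2\beta}$ of the group in distinct layers. For $j<l$, the corner $p_{s'}(x_l)$ lies outside $O_{x_j}$. Hence the families $E_s(x_j)$ are pairwise disjoint. Each has more than $\Pi_s(x_{2\beta})/2$ members, and all these members are counted by $N_s(x_{2\beta})$. This contradicts the badness of $(x_{2\beta},s)$.

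Each group therefore has measure at most $2\beta/(BM)$, and all groups together have measure at most $4\beta^{-7}$.

**Step 4: Counting.** Some remaining $x$ occurs in no bad pair. Its forest has at least $K-D$ inner nodes. By induction, the product of $N_s(x)$ over the roots is at least $\beta^{K-D}$. Substitution at the roots shows $|F(\mathrm{out})|\ge\beta^{K-D}$. With (5), this gives $K-D\le15LD$, and hence $D\ge K/(16L)=\Omega(\Lambda^{d-2})$. □

## 5. From Binary to Wide Trees

The first lemma is the transformation of [1, Theorem 11] on a tree of larger degree, a classical device in range searching [21]. The second places the sweep of [1, Theorem 17] inside the standard decomposition of an interval into a suffix and a prefix (see [22]).

In both lemmas, we assume that $\mathrm{MinDis}(\mathcal C,\mathcal H)$ has circuits of update cost $t\ge1$ on all sequences of at most $n$ points. The new coordinate is called $z$.

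**Lemma 11.** *Let $a\ge2$ be an integer and $h=\lceil\log_a(n+2)\rceil$. Then $\mathrm{MinDis}(\mathcal C'[1],\mathcal H'[2h-1])$ has circuits of update cost $O(a^2ht)$.*

*Proof.* Take a complete $a$-ary tree of height $h$. Assign consecutive bounded intervals to its leaves so that they cover the $z$-values of the sample, each contains at most one distinct value, and the first and last contain none.

Let $u$ have children $u_1,\dots,u_a$. For $0\le i<j\le a+1$, consider the slab formed by the children with indices strictly between $i$ and $j$. Let $V(u,i,j)$ be the output of the given circuit on the projections of the points in this slab, or $0$ if there are none. Define three values that are $0$ at the leaves and otherwise satisfy
$$\begin{aligned}
\mathrm{pre}(u)&=\max_j\big(V(u,0,j)+\mathrm{pre}(u_j)\big),\\
\mathrm{suf}(u)&=\max_i\big(\mathrm{suf}(u_i)+V(u,i,a+1)\big),\\
\mathrm{best}(u)&=\max\Big\{\max_j\mathrm{best}(u_j),\ \max_{i<j}\big(\mathrm{suf}(u_i)+V(u,i,j)+\mathrm{pre}(u_j)\big)\Big\},
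\end{aligned}$$
where $i,j$ range over $1,\dots,a$.

At the root, $\mathrm{best}$ is a maximum with one term for each pair of leaves. This term is the sum of the values $V$ of at most $2h-1$ consecutive slabs that partition the range strictly between the two leaves. Every term is thus at most $\operatorname{opt}_{\mathcal H'[2h-1]}(w)$. For a concept $I\times C$, choose two leaves that enclose exactly the sample values in $I$. The corresponding term is at least $W(I\times C)$, since the inequality holds on each slab.

A point lies below $h$ inner nodes. At each of them, it affects $O(a^2)$ slab circuits and $O(a^2)$ further gates. □

**Lemma 12.** *$\mathrm{MinDis}(\mathcal C'[1],\mathcal H'[2])$ has circuits of size $O(nt\log n)$.*

*Proof.* Let $z^*$ be the $z$-value of a median point. Take the given circuit for the projections of the points with $z\le z^*$, with all weights zero. Enter the true weights in decreasing order of $z$, each time making fresh copies of the at most $t$ affected gates. Take the maximum of $0$ and of the outputs after each completed $z$-value. Treat the points with $z>z^*$ symmetrically, and add the two maxima.

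The sum is at most the weight of some member of $\mathcal H'[2]$ confined to the $z$-range of the points. It is at least $W(I\times C)$ whenever $z^*\in I$. All other intervals are handled by recursing on the points with $z<z^*$ and on those with $z>z^*$, and taking the overall maximum. There are $O(\log n)$ levels with $O(nt)$ gates each. □

In both constructions, a hypothesis is found by following the maxima back from the output.

## 6. The Price of Speed and of Flexibility

**Theorem 13.** *Let $d\ge2$, let $n$ be sufficiently large, let $\log^{d+1}n\le b\le n$, and let $k=\log n/\log b$. For samples of at most $n$ points, the following hold.*

1. *The smallest VC-dimension of a class $\mathcal H$ for which $\mathrm{MinDis}(\mathcal B_d,\mathcal H)$ has linear programs of size at most $nb$ and loss $1$ is $\Theta(k^{d-2})$. The same is true for circuits of size at most $nb$.*
2. *The smallest VC-dimension for which there is a pure flexible algorithm with $T_1\le nb$ and $T_2\le b$ is $\Theta(k^{d-1})$.*
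3. *The optimal loss of linear programs of size at most $nb$ for $\mathrm{MinDis}(\mathcal B_d,\mathcal B_d)$ is $\Theta(k^{d-2})$.*

*Proof.* In this range, $\Lambda=\Theta(k)$. The lower bounds follow from Theorem 8, Lemma 3, Corollary 9 and $\operatorname{VCD}(\mathcal B_d)=2d$. For $d=2$, those in the first and third statements are trivial.

For the upper bounds, let $a=\lceil b^{1/(2d(d+1))}\rceil$, so that $h=O(k)$. The problem $\mathrm{MinDis}(\mathcal B_1,\mathcal B_1)$ has circuits of update cost $O(\log n)$ [3], [1, Theorem 12]. In them, every node of a balanced tree stores its total weight and the weights of its best prefix, suffix and interval.

Let $\mathcal H_1=\mathcal B_1$ and $\mathcal H_{j+1}=\mathcal H_j'[2h-1]$. By (1), $\operatorname{VCD}(\mathcal H_j)=O(k^{j-1})$. By Lemma 11, $\mathrm{MinDis}(\mathcal B_j,\mathcal H_j)$ has circuits of update cost $O(a^{2j-2}\log^jn)$. Moreover,
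$$a^{2d-2}\log^dn=O\Big(b^{\frac{d-1}{d(d+1)}+\frac d{d+1}}\Big)=o(b).$$
Taking $j=d$ proves the second statement.

Lemma 12, applied with $j=d-1$, gives circuits of size $o(nb)$ for the class $\mathcal H=\mathcal H_{d-1}'[2]$, whose VC-dimension is $O(k^{d-2})$. With Lemma 3, this proves the first statement.

Every member of this $\mathcal H$ is a union of $O(k^{d-2})$ disjoint boxes. Hence $\operatorname{opt}_{\mathcal H}\le O(k^{d-2})\cdot\operatorname{opt}_{\mathcal B_d}$, which proves the third statement. □

The table compares Theorem 13 with [1] when $b=\log^cn$ for a constant $c\ge d+1$.

| Algorithms | VC-dimension |
|---|---|
| Hierarchical algorithm of [1] | $O(\log^{d-1}n)$ |
| Best pure flexible algorithm | $\Theta((\log n/\log\log n)^{d-1})$ |
| Best circuit or linear program | $\Theta((\log n/\log\log n)^{d-2})$ |

At the other end, fix a class of finite VC-dimension $D$ in dimension $d\ge3$. By Theorem 8, its linear programs of loss $1$ need size $n^{1+\Omega(D^{-1/(d-2)})}$. By Theorem 13, this dependence on $D$ is the right one for large $D$.

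These results have two limits. First, the lower bounds cover linear programs and max-plus circuits, and we prove nothing about algorithms that branch freely on the weights. Second, they concern hypotheses that match the best box on the sample, exactly or up to a factor. An agnostic learner may also exploit an additive error, as in [23], and such learners are not constrained by Theorem 8.
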